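# Estimation for Nonhomogeneous Poisson Processes from Few Counts per Realization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ realizations of a nonhomogeneous Poisson process with a Lipschitz rate function are each recorded as counts on $m$ intervals. Henderson showed that on a common equally spaced grid, the cumulative rate function can be estimated with the same pointwise central limit theorem as from exact event times, provided that $m/n^{1/4}\to\infty$. We show that $m/(\ln n)^2\to\infty$ is enough if the breakpoints may be chosen differently for different realizations. This condition is also necessary for the limit to hold at almost every time and locally uniformly in the rate function. For positive rate functions and more slowly growing $m$, we find the best possible asymptotic variances, with exact constants. If the intervals within each realization must have equal widths, apart from the first and last, the sharp condition on the width is $o(n^{-1/8})$. The results extend to every positive order of Hölder smoothness.

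## 1 Introduction

When a nonhomogeneous Poisson process (NHPP) is fitted to arrival data, the arrival times are often missing, and one has only the readings of a counter. This paper asks how often the counter must be read.

Let $N_1,\dots,N_n$ be independent realizations of a NHPP on $[0,T)$ with integrable rate function $\lambda$ and cumulative rate function $\Lambda(t)=\int_0^t\lambda(s)\,ds$. Write $N_i(a,b)$ for the number of events of $N_i$ in $[a,b)$.

**Definition 1** *A scheme with $m$ intervals partitions $[0,T)$, separately for each realization, into at most $m$ intervals, and records the count in each. The breakpoints may depend on a random seed that is independent of the realizations. In a sequential scheme, the next breakpoint may also depend on the counts in earlier realizations and in earlier intervals of the current one. An estimator is a measurable function of $t$, the seed and the counts.*

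(For $\beta=\ell+\alpha$, with $\ell\ge0$ an integer and $0<\alpha\le1$, we call $f$ *$\beta$-smooth* if $f^{(\ell)}$ is Hölder continuous with exponent $\alpha$, and write $\|f\|_\beta$ for the usual Hölder norm. Thus 1-smooth means Lipschitz. By 0-smooth we mean continuous, with the supremum norm. Throughout,

$$\gamma=\frac1{2+2\beta},\qquad L=\ln n,\qquad m=m_n,$$

$\Rightarrow$ is convergence in distribution, and $C$ denotes constants that do not depend on $n$.)

Lower bounds require a condition that rules out guessing the answer. We use a standard one.

**Definition 2** *Let $\lambda$ be $\beta$-smooth on $[0,T]$. A sequence of rate functions $\lambda^{(n)}$ is admissible if it converges uniformly to $\lambda$ and $\|\lambda^{(n)}\|_\beta$ is bounded. An estimator $\hat\Lambda_n$ is*

1. *regular at $t$, with normalization $\nu_n$ and variance $\sigma^2(t)$, if $\nu_n(\hat\Lambda_n(t)-\Lambda^{(n)}(t))\Rightarrow\mathcal N(0,\sigma^2(t))$ under every admissible sequence, and*
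2. *efficient if it is regular at almost every $t$, with normalization $\sqrt n$ and variance $\Lambda(t)$.*

The variance $\Lambda(t)$ is the one that Leemis [10] obtained from exact event times. Henderson [7, Proposition 2] aggregates every realization on the same grid of width $\delta_n$ and interpolates the average cumulative counts. He proves a uniform strong law when $\delta_n\to0$. He obtains the limit $\mathcal N(0,\Lambda(t))$ when $\lambda$ is Lipschitz near $t$ and $\delta_n=o(n^{-1/4})$, or continuous near $t$ and $\delta_n=o(n^{-1/2})$.

Later work fits smoother functions; see Zheng and Glynn [14] and Chen and Schmeiser [4]. Bladt and Lemvig [2] give limit theorems for transition rates on a shrinking common grid. Counts whose breakpoints vary between realizations are known as panel count data. Wellner and Zhang [13] study them when the law of the breakpoints is given. For the related interval censoring model, Birgé [1] shows how close pairs of inspection times gain a logarithmic factor. Here the law of the breakpoints is ours to choose.

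Our results are as follows.

1. Section 2 constructs a scheme and an estimator that satisfy the uniform strong law whenever $m\to\infty$. Under either of Henderson's smoothness hypotheses, the construction gives his central limit theorem whenever $m/L^2\to\infty$.
2. For positive Lipschitz $\lambda$ and any $m\to\infty$, the estimator with evenly allocated breakpoints is asymptotically normal at almost every $t$, with variance
$$\frac1n\left(\Lambda(t)+\frac{T\lambda(t)}{16\pi^2}\,\frac{(\ln n)^2}{m}\right).$$
Section 3 shows that no regular estimator, even with a sequential scheme, improves the threshold $(\ln n)^2$ or the constant $1/(16\pi^2)$.
3. Section 4 treats restricted schemes. For positive Lipschitz $\lambda$, efficiency on a common grid requires Henderson's condition, whatever the estimator. If each realization has its own equally spaced grid, the exact condition is $\delta_n=o(n^{-1/8})$.

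The closest results that we know concern distribution functions. Liu, Chang and Hu [11] prove that the minimax integrated squared error under local privacy is of order $(\ln n)^2/n$. They use hierarchical range queries and a van Trees bound with trigonometric perturbations and a shared information budget. Section 3 uses the same kind of argument. Dai, Lin and Slivkins [5] estimate a distribution function from a tree of interval queries. The factor $(\ln n)/\pi$ is familiar from factorizations of the partial-sum matrix; see Mathias [12] and Henzinger, Kalinin and Upadhyay [8].

So neither the use of many scales nor the appearance of a squared logarithm is new. Our contribution is the exact efficiency conditions for Poisson counts, and the exact variance, attained with interval counts alone.

## 2 Estimating the Cumulative Rate Function

Fix $\beta\ge0$ and a continuous, strictly positive probability density $\rho$ on $[0,T]$. This density allocates the breakpoints over time, and $\rho=1/T$ is the default. Let $m\to\infty$. If $m>L^3$ we use only $\lfloor L^3\rfloor$ intervals. This changes none of the limits below, so we assume that $m\le L^3$. Put

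$$k=\min(m,L)^{1/2},\qquad B=\lceil m/k\rceil,\qquad K=\lceil n^\gamma k^{1/2}/B\rceil,\qquad \delta=\frac T{BK}.$$

Divide $[0,T)$ into $B$ equal *blocks* $[t_b,t_{b+1})$. Divide each block into $K$ *cells* of width $\delta$, labeled $0,\dots,K-1$ modulo $K$. The endpoints of cells are called *grid points*. Let

$$k_b=\left\lfloor m\int_{t_b}^{t_{b+1}}\rho\right\rfloor-2,\qquad D=\left\lfloor \frac K{\max_b k_b}\right\rfloor,\qquad H_D=\sum_{d=1}^D\frac1d.$$

Then $B\to\infty$, $\delta=o(n^{-\gamma})$, all the $k_b$ are of exact order $k$, $K/D=O(L^{1/2})$, and $H_D\sim\ln K\sim\gamma L$. We take $n$ large enough that $k_b,D\ge1$.

Independently for each realization, draw a length $d\in\{1,\dots,D\}$ with probability $1/(dH_D)$, and an independent uniform $U\in\{0,\dots,K-1\}$. In block $b$, place breakpoints at $t_b$ and at the left ends of the cells $U,U+d,\dots,U+k_bd$. This gives at most $k_b+2$ intervals in the block, and at most $m$ in all.

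An *arc* is a set of cells $\{a,\dots,a+d-1\}$, modulo $K$. The $k_b$ arcs starting at $U,U+d,\dots,U+(k_b-1)d$ are called *selected*. They are disjoint since $k_bd\le K$, and each is a union of recorded intervals.

To weight the arcs, set $\theta_l=2\pi l/K$ and

$$\omega(\theta)=\sum_{d=1}^D\frac{2(1-\cos d\theta)}{d^2},\qquad G(y)=\frac1K\sum_{l=1}^{K-1}\frac{\cos\theta_ly}{\omega(\theta_l)}.$$

If cell $c$ of block $b$ lies in the selected arc starting at $a$, let

$$W_j(c)=\frac{KH_D}{k_b}\,\frac{G(a+d-j)-G(a-j)}{d}.$$

Let $W_j(c)=0$ for the other cells. We also view $W_j$ as a step function of time that vanishes outside the block.

Consider one realization $N$, and let $X_c$ be its count in cell $c$ of block $b$. At the ends of blocks put $Y(t_b)=N(0,t_b)$. For $0<j<K$ put

$$Y(t_b+j\delta)=N(0,t_b)+\sum_{c=0}^{K-1}\left[\frac{2j+K+1}{2K}-1\{c\ge U\}+W_j(c)\right]X_c. \tag{1}$$

The bracket is constant on each recorded interval, so (1) can be computed from the data.

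Between grid points we interpolate. On each cell, let $\mathcal If$ be the polynomial interpolating $f$ at $\max(2,\lceil\beta\rceil+1)$ consecutive grid points that include the ends of the cell. For $\beta\le1$ this is linear interpolation. The interpolation weights are bounded and sum to 1. If $\lambda$ is $\beta$-smooth near $t$, Taylor's theorem gives

$$\mathcal I\Lambda(t)-\Lambda(t)=O(\delta^{1+\beta})=o(n^{-1/2}). \tag{2}$$

Our estimator is $\hat\Lambda_n=n^{-1}\sum_{i=1}^n\mathcal IY_i$, where $Y_i$ is computed from $N_i$.

The following lemma gives the moments of the weights. Its proof, and later the lower bound, use the Fourier series

$$\sum_{d=1}^\infty\frac{2(1-\cos d\theta)}{d^2}=\pi\theta-\frac{\theta^2}2,\qquad 0\le\theta\le2\pi. \tag{3}$$

**Lemma 1** *With this construction,*

1. *the bracket in (1) has expectation $1\{c<j\}$,*
2. *$E\sum_cW_j(c)W_{j'}(c)=(KH_D/k_b)\,G(j-j')$, and*
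3. *$G(0)\sim\gamma L/\pi^2$ and $\max_y|G(y+1)-G(y)|=O(1)$.*

**Proof:**

For functions on the integers modulo $K$, define

$$\mathcal Df(y)=\sum_{d=1}^Dd^{-2}[2f(y)-f(y+d)-f(y-d)].$$

The function $\cos\theta_ly$ is an eigenfunction with eigenvalue $\omega(\theta_l)$. Hence $\mathcal DG(y)=1\{y=0\}-1/K$. Also $\sum_yG(y)=0$.

A given arc of length $d$ is selected with probability $k_b/(KH_Dd)$. Therefore $EW_j(c)=F(c-j)$, where

$$F(y)=\sum_{d=1}^Dd^{-2}\sum_{a=y-d+1}^{y}[G(a+d)-G(a)].$$

We have $F(y)-F(y-1)=-\mathcal DG(y)$ and $\sum_yF(y)=0$. These relations force $F(y)=(y+\frac12)/K-\frac12$ for $0\le y<K$, so

$$EW_j(c)=\frac{c-j+1/2}{K}-\frac12+1\{c<j\}.$$

Since $P(c\ge U)=(c+1)/K$, Part 1 follows.

The same selection probabilities show that the left side of Part 2 is $KH_D/k_b$ times

$$\sum_{d=1}^Dd^{-2}\sum_a[G(a+d-j)-G(a-j)][G(a+d-j')-G(a-j')].$$

Summation by parts turns this into $\sum_aG(a-j')\,\mathcal DG(a-j)=G(j-j')$.

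For Part 3, let $0<\theta\le\pi$. Each term of $\omega(\theta)$ with $d\le\pi/\theta$ is at least $4\theta^2/\pi^2$, and so

$$\frac1{\omega(\theta)}\le C\left(\frac1\theta+\frac1{D\theta^2}\right). \tag{4}$$

Pair $l$ with $K-l$ in the sum for $G(0)$, so that $l\le K/2$. By (4), the indices $l\le L$ and $l\ge K/L$ contribute $O(\ln L+K/D)=o(L)$. Uniformly over the other indices, $\theta_l\to0$ and $D\theta_l\to\infty$. For these, (3) gives $\omega(\theta_l)=\pi\theta_l-\theta_l^2/2+O(1/D)\sim\pi\theta_l$. They contribute

$$(1+o(1))\sum_{L<l<K/L}\frac1{\pi^2l}\sim\frac{\gamma L}{\pi^2}.$$

Finally, (4) gives

$$|G(y+1)-G(y)|\le\frac2K\sum_{l\le K/2}\frac{\theta_l}{\omega(\theta_l)}=O\left(1+\frac{\ln K}D\right)=O(1).\qquad\blacksquare$$

**Proposition 1** *Let $m\to\infty$, and use the scheme and estimator above.*

1. *For every integrable $\lambda$, $\sup_{t\in[0,T)}|\hat\Lambda_n(t)-\Lambda(t)|\to0$ almost surely.*
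2. *If $m/(\ln n)^2\to\infty$ and $\lambda$ is $\beta$-smooth in a neighborhood of $t$, then*
$$\sqrt n(\hat\Lambda_n(t)-\Lambda(t))\Rightarrow\mathcal N(0,\Lambda(t)).$$
3. *There is a Lebesgue null set, depending only on $T$, such that the following holds for $t$ outside it. If $\lambda$ is $\beta$-smooth in a neighborhood of $t$ and $\lambda(t)>0$, then*
$$\frac{\sqrt n(\hat\Lambda_n(t)-\Lambda(t))}{\sigma_n(t)}\Rightarrow\mathcal N(0,1),\qquad\text{where}\quad\sigma_n^2(t)=\Lambda(t)+\frac{\gamma^2\lambda(t)}{\pi^2\rho(t)}\,\frac{(\ln n)^2}m.$$

*If $\lambda$ is $\beta$-smooth on $[0,T]$, then Parts 2 and 3 also hold under every admissible sequence, with centering $\Lambda^{(n)}(t)$.*

**Proof:**

Let $\bar N(t)=n^{-1}\sum_iN_i(0,t)$, and write

$$\hat\Lambda_n(t)=\bar N(t)+\bar R, \tag{5}$$

where $\bar R$ averages $n$ independent copies of $R=\mathcal IY(t)-N(0,t)$. By Lemma 1, $ER=\mathcal I\Lambda(t)-\Lambda(t)$.

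We have $R=\int\varphi\,dN$, where $\varphi$ is a random step function independent of $N$. It vanishes outside at most two blocks next to $t$, and has the form

$$\varphi=\sum_r\alpha_rW_{j_r}+O(1). \tag{6}$$

Here the $\alpha_r$ are the interpolation weights, and nodes at the ends of blocks are left out of the sum. By Part 3 of the lemma,

$$|\varphi|\le A:=CKH_D/k=O(n^\gamma k^{1/2}L/m).$$

Put $V=E\int\varphi^2\lambda$. For integers $q\ge2$, Hölder's inequality gives $|R|^q\le N(0,T)^{q-1}\int|\varphi|^q\,dN$. Given their number, the events are independent with density proportional to $\lambda$. Hence

$$E|R|^q\le E\big[(N(0,T)+1)^{q-1}\big]\,E\int|\varphi|^q\lambda\le C\,q!\,A^{q-2}V, \tag{7}$$

where we may take $C=Ee^{N(0,T)+1}$.

Under the moment condition (7), Bernstein's inequality [3, Theorem 2.10] states that for $z>0$,

$$P\left(|\bar R-ER|>2\sqrt{CVz/n}+Az/n\right)\le2e^{-z}. \tag{8}$$

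At a grid point $ER=0$. Part 2 of the lemma bounds each $EW_j(c)^2$ by $KH_DG(0)/k_b$. So for any integrable $\lambda$, both $V$ and $A$ are $O(n^{1/2}L^2)$, uniformly over the grid.

There are at most $n$ grid points for large $n$. Taking $z=3L$ in (8) and applying the Borel–Cantelli lemma, we see that $\bar R\to0$ uniformly over the grid, almost surely. Also $\bar N\to\Lambda$ uniformly, almost surely, by the strong law, monotonicity and the continuity of $\Lambda$. The interpolation weights are bounded and $\mathcal I\Lambda\to\Lambda$ uniformly, so Part 1 follows.

Now let $\lambda$ be $\beta$-smooth near $t$. For blocks next to $t$ we have $k_b\sim m\rho(t)T/B=m\rho(t)K\delta$. The lemma then gives

$$E\int W_j^2\,ds=\frac{\delta KH_D}{k_b}G(0)\sim\eta_n:=\frac{\gamma^2L^2}{\pi^2\rho(t)m}. \tag{9}$$

The bounded term in (6) has squared integral $O(1/B)=O(k/m)=o(\eta_n)$. Thus $V=O(\eta_n)$.

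If $m/L^2\to\infty$, then $\operatorname{Var}R\to0$ by (7), and $\sqrt n\,ER\to0$ by (2). So $\sqrt n\,\bar R\to0$ in mean square. Since $n\bar N(t)$ is Poisson with mean $n\Lambda(t)$, Part 2 follows from (5).

For Part 3, exclude those $t$ for which $Jt/T$ is within $J^{-2}$ of an integer for infinitely many positive integers $J$. They form a null set, by the Borel–Cantelli lemma. For any other $t$, all the interpolation nodes eventually lie strictly inside the block $b$ containing $t$, because $B\to\infty$ and $K/B^2\to\infty$. By the lemma,

$$E\int\Big(\sum_r\alpha_rW_{j_r}\Big)^2ds=\frac{\delta KH_D}{k_b}\sum_{r,r'}\alpha_r\alpha_{r'}G(j_r-j_{r'})=\frac{\delta KH_D}{k_b}(G(0)+O(1)).$$

Hence $V\sim\lambda(t)\eta_n$ by (9).

Given $\varphi$, the variable $R$ has variance $\int\varphi^2\lambda$. Its squared conditional mean is at most $CB^{-1}\int\varphi^2\lambda$, by the Cauchy–Schwarz inequality. So $\operatorname{Var}R\sim V$. Moreover, $N(0,t_b)$ is independent of $R$, and $\operatorname{Var}N(t_b,t)\to0$. It follows that

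$$\operatorname{Var}(N(0,t)+R)\sim\Lambda(t)+\lambda(t)\eta_n=\sigma_n^2(t).$$

By (7), the third absolute central moment of $N(0,t)+R$ is $O(1+AV)$. Since $\gamma\le1/2$, the Lyapunov ratio is

$$O\left(\frac{1+A}{\sqrt n\,\sigma_n(t)}\right)=O\left(n^{-1/2}+(k/m)^{1/2}\right)\to0.$$

Lyapunov's theorem and (2) give Part 3.

Under an admissible sequence, the constants in (2) and (7) stay bounded, and uniform convergence of the rate functions gives the same asymptotic variances. This proves the last assertion. ■

With $\beta=1$, Parts 1 and 2 give both conclusions of [7, Proposition 2] under the same assumptions on $\lambda$. The choice $\beta=0$ gives a single scheme for which Part 2 holds whenever $\lambda$ is continuous near $t$.

**Remark 1** The saving is in the number of counts taken from each realization. The fitted function is stored as $BK+1$ values, as is Henderson's estimator on a grid of width $\delta$.

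**Remark 2** Generation by inversion needs an increasing estimate. Suppose that $\beta>0$ and that $\lambda$ is positive and $\beta$-smooth on $[0,T]$. Then $V=O(L^2)$ uniformly in $t$, so by (5) and (8) the largest error at a grid point is $O_P(n^{-1/2}L^{3/2})=o_P(\delta)$. Hence the piecewise derivative of $\hat\Lambda_n$ converges uniformly to $\lambda$ in probability, and $\hat\Lambda_n$ is increasing with probability tending to 1.

## 3 Bounding the Variance from Below

At a single time fixed in advance, aggregation costs nothing, since one can put a breakpoint there. A lower bound must therefore describe how accuracy is shared among different times. The next result does this exactly.

**Proposition 2** *Let $\lambda$ be $\beta$-smooth on $[0,T]$, with $\beta\ge0$ and $\Lambda(T)>0$. Consider any schemes with $m$ intervals, sequential or not, and any estimator that is regular at almost every $t$ with normalization $\nu_n$ and variance $\sigma^2(t)$.*

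1. *Suppose that $\nu_n=\sqrt n$ and $\kappa=\liminf m/(\ln n)^2<\infty$. Then $\sigma^2>\Lambda$ almost everywhere on $\{\lambda>0\}$, and*
$$\int_{\{\lambda>0\}}\frac{\lambda(t)}{\sigma^2(t)-\Lambda(t)}\,dt\le\frac{\pi^2\kappa}{\gamma^2}. \tag{10}$$
*In particular, $\kappa>0$.*
2. *Suppose that $\nu_n=\sqrt{nm}/\ln n$. Then*
$$\int_{\{\lambda>0\}}\frac{\lambda(t)}{\sigma^2(t)}\,dt\le\frac{\pi^2}{\gamma^2}. \tag{11}$$

**Proof:**

We use the integration by parts that underlies the van Trees inequality; see Gill and Levit [6]. One prior serves for all $t$, and this is what lets us cover sequential schemes.

*The prior.* Let

$$S=\Lambda(T),\qquad M=\lfloor n^\gamma/L^4\rfloor,\qquad\epsilon=M^{-\beta}/L,\qquad\tau=\epsilon/(L\sqrt M).$$

Identify a real trigonometric polynomial $w$ of period $S$ and degree at most $M$ with its $2M+1$ constant, cosine and sine coefficients. Let $|w|$ be their Euclidean norm. For $\|w\|_\infty\le\epsilon$ put

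$$\lambda_w(t)=\lambda(t)[1+w(\Lambda(t))],\qquad\text{so that}\qquad\Lambda_w(t)=\int_0^{\Lambda(t)}(1+w).$$

Bernstein's bound for trigonometric polynomials is $\|w'\|_\infty\le(2\pi M/S)\|w\|_\infty$. Iterating it and interpolating gives $\|w\|_\beta\le CM^\beta\epsilon$. By the product and chain rules, $\|\lambda_w-\lambda\|_\beta=O(1/L)$. So every sequence of such rate functions is admissible.

Let $\phi$ be the density under which the coefficients are independent $\mathcal N(0,\tau^2)$. Under $\phi$, each value of $w$ is centered normal with variance at most $2\epsilon^2/L^2$. By the derivative bound, $\|w\|_\infty$ is at most twice the largest absolute value at $7M$ equally spaced points. Thus

$$P_\phi(\|w\|_\infty>\epsilon/2)\le14Me^{-L^2/64}\to0.$$

Our prior density is

$$p(w)=c_n\,\zeta(\|w\|_\infty/\epsilon)^2\phi(w),\qquad\zeta(y)=\min\{1,(2-2y)^+\},$$

where the normalizing constant $c_n$ tends to 1. The function $\sqrt p$ is Lipschitz and is supported on $\{\|w\|_\infty\le\epsilon\}$. For any direction $f$ we have $\|f\|_\infty^2\le(M+1)|f|^2$, and hence

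$$J(f):=4\int(\partial_f\sqrt p)^2\,dw\le C\left(\frac{\|f\|_\infty^2}{\epsilon^2}+\frac{|f|^2}{\tau^2}\right)\le C\frac{|f|^2}{\tau^2}. \tag{12}$$

From now on, $E$ refers to the joint law of $w$, the seed and the counts.

*An information inequality.* Map each recorded interval by $\Lambda$ to an interval $I=[y_I,y_I+h_I)$. Drop those with $h_I=0$, whose counts vanish. For each realization, the remaining intervals partition $[0,S)$.

Given $w$ and the seed, the probability $\mathcal L(w)$ of a sequence of counts $X_I$ is a product of Poisson probabilities, with means $\mu_I=\int_I(1+w)\ge(1-\epsilon)h_I$. This also holds for sequential schemes, because the seed and the counts determine the intervals. The score

$$\partial_f\ln\mathcal L=\sum_I\left(\frac{X_I}{\mu_I}-1\right)\int_If$$

is a sum of martingale differences. It has mean zero given $w$, and its second moment is at most $Q(f)/(1-\epsilon)$, where

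$$Q(f)=E\sum_I\frac1{h_I}\left(\int_If\right)^2.$$

Fix $t$, and put $x=\Lambda(t)$ and $Z_n=\nu_n(\hat\Lambda_n(t)-\Lambda_w(t))$. Let $\psi(z)=a\tanh(z/a)$, where $a>0$. For fixed data, $\psi(Z_n)p\mathcal L$ is Lipschitz in $w$ with compact support, so its derivative in direction $f$ integrates to zero. Summing over the counts and averaging over the seed gives

$$\nu_n\left(\int_0^xf\right)E\psi'(Z_n)=E\big[\psi(Z_n)(\partial_f\ln p+\partial_f\ln\mathcal L)\big].$$

The two scores are square integrable and uncorrelated. By the Cauchy–Schwarz inequality,

$$\nu_n^2\left(\int_0^xf\right)^2(E\psi'(Z_n))^2\le E[\psi(Z_n)^2]\left(\frac{Q(f)}{1-\epsilon}+J(f)\right). \tag{13}$$

If the estimator is regular at $t$, its convergence is uniform over the support of the prior, since otherwise some admissible sequence would violate it. So $Z_n\Rightarrow\mathcal N(0,\sigma^2(t))$ under the joint law. Letting $n\to\infty$ and then $a\to\infty$, we get $E\psi'(Z_n)\to1$ and $E[\psi(Z_n)^2]\to\sigma^2(t)$.

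*The direction.* Let

$$g(y)=\sum_{l=1}^M\frac{\cos(2\pi ly/S)}l,\qquad H_M=g(0)\sim\gamma L.$$

For a fixed trigonometric polynomial $u$ and a fixed real $c$, take

$$f(y)=u(y)+c\,g'(y-x)/H_M.$$

For $0<x<S$, the value $g(x)$ stays bounded as $M\to\infty$, so $\int_0^xf\to\int_0^xu+c$. Also $|f|^2=O(M)$, so (12) gives

$$J(f)=O(M^{2+2\beta}L^4)=O(n/L^4). \tag{14}$$

Write $\Delta_I(x)=g(y_I+h_I-x)-g(y_I-x)$, and let $\bar u_I$ be the average of $u$ over $I$. Expanding the square, and using $h_I\bar u_I^2\le\int_Iu^2$, gives

$$\frac{Q(f)}n\le\int_0^Su^2+2c\,e_n(x)+\frac{c^2m}{H_M^2}\,q_n(x), \tag{15}$$

where

$$e_n(x)=\frac1{nH_M}E\sum_I\bar u_I\Delta_I(x),\qquad q_n(x)=\frac1{nm}E\sum_I\frac{\Delta_I(x)^2}{h_I}.$$

The central observation is that every interval, whatever its length, contributes a bounded amount to the integral of $q_n$. By Parseval's identity and (3),

$$\int_0^S\Delta_I(x)^2\,dx=S\sum_{l=1}^M\frac{1-\cos(2\pi lh_I/S)}{l^2}\le\pi^2h_I.$$

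There are at most $nm$ intervals, and their joint law does not depend on $x$. Therefore

$$\int_0^Sq_n(x)\,dx\le\pi^2. \tag{16}$$

For the cross term, sum by parts within one realization. This writes $\sum_I\bar u_I\Delta_I(x)$ as a linear combination of translates of $g$. The coefficients do not depend on $x$, and their absolute sum is at most $2\|u\|_\infty+\int_0^S|u'|$. Parseval's identity shows that $\int_0^S|g|$ is bounded. So $\int_0^S|e_n|=O(1/H_M)\to0$.

*Passing to the limit.* For Part 1, take a subsequence along which $m/L^2\to\kappa$. By diagonal selection, we may also assume that $e_n\to0$ almost everywhere, for every $u$ with rational coefficients. Let $q=\liminf q_n$ along this subsequence. Fatou's lemma and (16) give $\int_0^Sq\le\pi^2$.

The map $\Lambda$ carries the measure $\lambda(t)\,dt$ to Lebesgue measure on $[0,S]$. So for almost every $t$ with $\lambda(t)>0$, we may combine (13)–(15) along a further subsequence on which $q_n(x)\to q(x)<\infty$. With $b(x)=\kappa q(x)/\gamma^2$, this gives

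$$\left(\int_0^xu+c\right)^2\le\sigma^2(t)\left(\int_0^Su^2+c^2b(x)\right)$$

for all such $u$ and all $c$. Let $u$ tend in mean square to the indicator of $[0,x]$. Then

$$(x+c)^2\le\sigma^2(t)\,(x+c^2b(x)).$$

Large values of $c$ show that $b(x)>0$. The choice $c=1/b(x)$ gives $\sigma^2(t)\ge x+1/b(x)$. Hence the integral in (10) is at most $\int_0^Sb\le\pi^2\kappa/\gamma^2$.

For Part 2, take $u=0$, $c=1$ and $q=\liminf q_n$. By (14), $J(f)=o(\nu_n^2)$. So (13) and (15) give $1\le\sigma^2(t)q(x)/\gamma^2$, and integration gives (11). ■

Combining Propositions 1 and 2 answers the question of the introduction.

**Corollary 1** *Let $\lambda$ be $\beta$-smooth on $[0,T]$, with $\beta\ge0$ and $\Lambda(T)>0$. Schemes with $m$ intervals that admit an efficient estimator exist if and only if $m/(\ln n)^2\to\infty$.*

The constants match as well. Suppose that $\lambda$ is also positive. If $m/L^2\to\kappa\in(0,\infty)$, the estimator of Section 2 has

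$$\sigma^2(t)-\Lambda(t)=\frac{\gamma^2\lambda(t)}{\pi^2\kappa\rho(t)},$$

which gives equality in (10) for every $\rho$. If $m\to\infty$ and $m/L^2\to0$, it gives equality in (11). In either case, a regular competitor with smaller variance on a set of times of positive measure must have larger variance on another such set.

**Remark 3** For Lipschitz $\lambda$, (10) and the Cauchy–Schwarz inequality give

$$\int_{\{\lambda>0\}}(\sigma^2-\Lambda)\,dt\ge\frac1{16\pi^2\kappa}\left(\int_0^T\sqrt{\lambda}\,dt\right)^2.$$

If $\lambda$ is positive and $m/L^2\to\kappa$, the allocation $\rho\propto\sqrt\lambda$ attains this bound. That choice needs advance knowledge of the shape of $\lambda$, whereas $\rho=1/T$ does not.

## 4 Keeping the Interval Widths Equal

The scheme of Section 2 mixes long intervals with very short ones, and a recording system may be unable to do this. We call a scheme *equally spaced at resolution $\delta_n$* if, within each realization, all intervals except the first and last have the same width, and that width is at least $\delta_n$. The width and the position of the grid may change between realizations. This modest freedom already halves the exponent in Henderson's condition.

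**Proposition 3** *Let $\lambda$ be positive and $\beta$-smooth on $[0,T]$, with $\beta>0$.*

1. *Among schemes in which all realizations share one deterministic partition into at most $m$ intervals, efficiency is attainable if and only if $m/n^\gamma\to\infty$.*
2. *Among schemes that are equally spaced at resolution $\delta_n$, efficiency is attainable if and only if $\delta_n=o(n^{-\gamma/2})$. The condition remains necessary for sequential schemes with unequal widths, provided that all intervals except the first and last in each realization have width at least $\delta_n$.*

**Proof:**

Sufficiency in Part 1 is essentially Henderson's result. Use an equally spaced grid and the estimator $\mathcal I\bar N$. In the decomposition (5) we then have $V=O(1/m)$ and $ER=O(m^{-1-\beta})=o(n^{-1/2})$. The argument for Part 2 of Proposition 1 applies.

For sufficiency in Part 2, put $K=\lceil n^{\gamma/2}\rceil$ and $h=\delta_n/K$. Then $h=o(n^{-\gamma})$ and $K\delta_n\to0$. For each realization, draw $d$ uniformly from $\{K+1,\dots,4K\}$ and then $U$ uniformly from $\{0,\dots,d-1\}$. Use the breakpoints $(U+ld)h$ that lie in $[0,T)$, where $l$ is an integer.

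Fix $t\in(0,T)$, take $n$ large, and let $jh$ be one of the interpolation nodes for $t$ on the lattice of width $h$. Let $(j+\xi)h$ be the breakpoint nearest to $jh$, with ties broken to the left. Then $|\xi|\le2K$.

To define the weights, take a copy $\xi'$ of $\xi$ and an independent uniform $Z\in\{K+1,\dots,2K\}$. Set

$$e=j+Z+\max(\xi',0),\qquad I_1=[(j+\xi')h,eh),\qquad I_2=[jh,eh).$$

Both lengths lie between $(K+1)h$ and $4Kh$. For a lattice interval $I$, let $c(I)=P(I_1=I)-P(I_2=I)$. No value of $e$ has probability above $1/K$, so $|c(I)|\le1/K$. Since $\sum_I|c(I)|\le2$, we have $\sum_Ic(I)^2\le2/K$.

Each $I$ with $c(I)\ne0$ is recorded with probability $p(I)\ge1/(12K^2)$. Following Horvitz and Thompson [9], we weight by the inverse of this probability:

$$Y(jh)=N(0,(j+\xi)h)+\sum_{I\text{ recorded},\ c(I)\ne0}\frac{c(I)}{p(I)}N(I),$$

where $N(I)$ is the count in $I$. The sum has mean

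$$E\left(\int_{I_1}\lambda-\int_{I_2}\lambda\right)=\Lambda(jh)-E\Lambda((j+\xi')h),$$

so $EY(jh)=\Lambda(jh)$.

Now use the estimator $n^{-1}\sum_i\mathcal IY_i(t)$, and decompose it as in (5). The recorded intervals are disjoint and have width at most $4\delta_n$. Therefore

$$V\le C\delta_n\left(1+\max_j\sum_{I:\,c(I)\neq0}\frac{c(I)^2}{p(I)}\right)=O(K\delta_n)\to0,$$

where the maximum is over the interpolation nodes. Also $ER=O(h^{1+\beta})=o(n^{-1/2})$. Both bounds hold under admissible sequences, so efficiency follows from (7) as before.

For necessity, fix an infinitely differentiable $\chi$ supported on $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. Let $a=4\sqrt{\Lambda(T)/n}$ and $r=\eta n^{-\gamma}$, where $\eta>0$ is a small constant. For $t\in[T/4,3T/4]$ consider

$$\Lambda_t^{(n)}(s)=\Lambda(s)+a\chi((s-t)/r).$$

The corresponding rate functions are admissible, because $a/r\to0$ and $a/r^{1+\beta}$ is constant. Let $P$ and $P_t$ be the laws of the data under $\Lambda$ and $\Lambda^{(n)}_t$, and let $D_n(t)=E_P\ln(dP/dP_t)$ be their Kullback–Leibler divergence.

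Suppose that an estimator is efficient. For almost every $t$, Chebyshev's inequality applied to the normal limit shows that the event $\{\hat\Lambda_n(t)>\Lambda(t)+a/2\}$ has limiting probability at most $1/4$ under $P$, and at least $3/4$ under $P_t$. Pinsker's inequality then gives

$$\liminf_{n\to\infty}D_n(t)\ge1/2\quad\text{for almost every }t\in[T/4,3T/4]. \tag{17}$$

In Part 1, suppose that $m\le Cn^\gamma$ along a subsequence. We have $D_n(t)=0$ unless $t$ is within $r$ of a breakpoint. Such $t$ form a set of measure at most $2r(m+1)=O(\eta)$. For small $\eta$, Fatou's lemma applied to the indicators of these sets contradicts (17).

In Part 2, suppose that $\delta_n\ge\delta'_n:=c_0n^{-\gamma/2}$ along a subsequence, where $c_0>0$. The divergence from a Poisson law with mean $\mu$ to one with mean $\mu'$ is at most $(\mu-\mu')^2/\mu'$. Only intervals with an endpoint within $r$ of $t$ change their mean. For large $n$, these have width at least $\delta_n'$, even if they are first or last. The chain rule for divergences, which covers sequential schemes, gives

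$$D_n(t)\le\frac{Ca^2}{\delta'_n}\,E_P\sum_{[s,s')}\left[\chi\left(\frac{s'-t}r\right)-\chi\left(\frac{s-t}r\right)\right]^2.$$

The sum is over recorded intervals of width at least $\delta_n'$, and there are at most $nT/\delta'_n$ of them. Each summand has integral at most $8r$ in $t$, and $P$ does not depend on $t$. Hence

$$\int_{T/4}^{3T/4}D_n(t)\,dt\le\frac{Cna^2r}{(\delta_n')^2}\le C\eta$$

for large $n$, with $C$ independent of $\eta$. For small $\eta$, Fatou's lemma again contradicts (17). ■

For a positive Lipschitz rate function, there are thus three sharp conditions. A common partition needs $m/n^{1/4}\to\infty$. Equally spaced grids that vary between realizations need $\delta_n=o(n^{-1/8})$. Freely chosen breakpoints need only $m/(\ln n)^2\to\infty$. By the first of these, the gains cannot be recovered from data already aggregated on a common grid. They must be planned for when the data are collected.
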